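\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Asynchronous Parallel Block Descent without Lipschitz Constants:\\
The Exact Stepsize and Its Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when asynchronous block minimization can be run with a fixed stepsize that depends on the delays but on no curvature constant of the problem. The objective is a sum of convex coupling terms and of block-separable, possibly nonconvex, functions and constraints. If each term is read in a causally consistent way and at most its last $q$ updates are missed, then every stepsize up to $q^q/(q+1)^{q+1}$ works. On convex problems the method inherits the standard complexity bounds of serial exact block minimization, with no Lipschitz assumption. On smooth nonconvex problems its complexity is $O(1/\epsilon)$. On sparse problems it has nearly linear speedup, even under an adversarial scheduler. The result is exact. For any larger stepsize below one the method cycles on a smooth strongly convex function, and without causal consistency every stepsize sequence in $(0,1)$ diverges on a strongly convex function of three variables. The analysis rests on an asynchronous Jensen inequality, which holds precisely in Shearer's region for the Lov\'asz local lemma.
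\end{abstract}

\section{Introduction}

An attraction of exact block minimization is that it needs no tuning. On one core it decreases the objective whatever the curvature is, and on $P$ synchronized cores convexity alone makes the stepsize $1/P$ safe. Existing theory loses this property when the cores run asynchronously.

The loss is plain in the work of Cannelli, Facchinei, Kungurtsev and Scutari \cite{partII}. Their method, AsyFLEXA, lets each core minimize an accurate convex model of the objective over one of its own blocks. They attribute its good performance to the fact that such models involve no Lipschitz constants. Their complexity theorem, however, bounds the stepsize through the Lipschitz constants of both the gradient and the best-response map, and they find the resulting value too small to use. This raises the question studied here. \emph{Is there a fixed stepsize, determined by the delays alone, that is guaranteed to work? If so, how large is it, and how fast is the resulting method?}

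We study the problem
\begin{equation}\label{P}
\min_{x=(x_1,\dots,x_N)\in\R^n}\ F(x)\triangleq f(x)+\sum_{i=1}^N g_i(x_i),
\qquad f\triangleq\sum_{j=1}^J f_j ,
\end{equation}
with blocks $x_i\in\R^{n_i}$. We call the $f_j$ \emph{terms}. The case $J=1$ is allowed.

\medskip\noindent\textbf{Assumption A (On the problem).}
\begin{description}
\item[(A1)] Each $f_j:\R^n\to(-\infty,+\infty]$ is convex and depends only on the blocks in a nonempty set $\cN_j$. Each set $\cJ_i\triangleq\{j:i\in\cN_j\}$ is nonempty.
\item[(A2)] Each $g_i:\R^{n_i}\to(-\infty,+\infty]$ may be nonconvex and nonsmooth. The value $+\infty$ encodes local constraints, convex or not.
\item[(A3)] The numbers $F(x^0)$ and $F^*\triangleq\inf F$ are finite. We put $\Delta\triangleq F(x^0)-F^*$.
\end{description}
Weakly convex coupling terms can also be brought into this form (Remark~\ref{rem:scope}).

The answer depends on a property of the memory. The reads of a term are \emph{causally consistent} if a core that sees an update also sees everything that this update saw. Suppose that this holds, and that a read can miss only the last $q$ updates of its term. We prove that the largest problem-independent stepsize is
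\begin{equation}\label{gstar}
\gamma^*(q)\triangleq\frac{q^q}{(q+1)^{q+1}}\ \ge\ \frac1{e(q+1)} .
\end{equation}
For $\gamma\le\gamma^*(q)$ and convex $F$, each update earns, in an amortized sense, a fixed fraction of the decrease that exact block minimization would obtain at a recent iterate. This holds on every sample path and needs no smoothness, so serial complexity bounds transfer to the asynchronous method (Theorem~\ref{th:convex}). The same stepsize gives $O(1/\epsilon)$ complexity for the stationarity measure of \cite{partII} on nonconvex problems (Theorem~\ref{th:nonconvex}). If each term involves at most $\omega$ blocks, the speedup is linear, up to a logarithm, on as many as $N/\omega$ cores (Corollary~\ref{cor:speed}). Neither the value \eqref{gstar} nor causal consistency can be relaxed (Theorems~\ref{th:jensen} and~\ref{th:fail}).

The fixed-stepsize analyses of asynchronous block descent known to us either assume a contraction in a maximum norm \cite{CM,BT} or rely on a Lipschitz gradient, whose constant then limits the step \cite{BT,TaiTseng,LW,ARock,SHY,journal}. This includes methods with local stepsizes \cite{EHM,UH} and with delay-independent stepsizes \cite{Wu}. Chraibi et al.\ \cite{Chraibi} dispense with Lipschitz gradients in a master--worker scheme, but their stepsize requires a relative smoothness constant. Adaptive methods \cite{GT} take the different route of tuning a gradient step online. For general convex problems with delays that depend on the selected blocks, the best speedup result we know is that of Cheung, Cole and Tao \cite{CCT}. It uses Lipschitz constants and allows at most order $\sqrt N$ overlapping updates. Bounds that exploit weak coupling in linear systems appear in \cite{ADG,CarsonMa}.

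Several of our tools have precedents. Jensen's inequality and partial separability are standard for synchronous methods \cite{FM,DePierro,RT}. Rewriting a recursion as a convex combination of elementary steps underlies the theory of monotone Runge--Kutta methods \cite{Kraaijevanger,Spijker}. In that language, our nonnegativity of coefficients is absolute monotonicity, and causal consistency is Kraaijevanger's incidence condition. The number \eqref{gstar} is the oscillation threshold of a scalar delay equation \cite{EZ}. It is also the threshold of Shearer's condition \cite{Shearer} on the $q$-th power of a path \cite{LSS,Temmel}, and Lemma~\ref{lem:LLL} adapts the usual induction for that fact. To our knowledge, the link between Shearer's condition and asynchronous computation is new. So are the transport inequality that yields our rates (Lemma~\ref{lem:transport}) and the nonconvergence results.

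Section 2 sets out the algorithm and the model of asynchrony. Section 3 contains the complexity bounds, Section 4 shows that their hypotheses are exact, and Section 5 concludes. The proofs are collected in the Appendix.

\section{Algorithm}

As in \cite{partII}, the blocks are partitioned among the cores, so a core always knows the current value of its own blocks. Updates are numbered $k=0,1,\dots$ in the order in which their subproblems are solved. Update $k$ adds $\gamma d^k$ to block $i^k$. We identify a vector of $\R^{n_i}$ with its extension by zeros to $\R^n$. Intervals of update indices contain integers only.

Let $U_j\triangleq\{k:i^k\in\cN_j\}$ be the set of updates that affect term $j$. When update $k\in U_j$ reads this term, it sees the effect of a \emph{read set} $R_j^k\subseteq U_j\cap[0,k)$. It therefore evaluates $f_j$ around
\[
\tilde x_j^k\triangleq x^0+\gamma\sum_{l\in R_j^k}d^l .
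\]
Different terms may be read at different times, so these points need not agree on shared blocks. With $i=i^k$, the core computes
\begin{equation}\label{sub}
d^k\in\argmin_{u\in\R^{n_i}}\ \tilde F^k(u),\qquad
\tilde F^k(u)\triangleq\sum_{j\in\cJ_i}f_j(\tilde x_j^k+u)+\tilde g_i(x_i^k+u;x_i^k),
\end{equation}
where $\tilde g_i$ is a convex surrogate of $g_i$.

\medskip\noindent\textbf{Assumption B (On the surrogates).}
\begin{description}
\item[(B1)] For $z\in\operatorname{dom}g_i$, the function $\tilde g_i(\cdot\,;z)$ is closed and convex.
\item[(B2)] For such $z$, $\tilde g_i(\cdot\,;z)\ge g_i$ and $\tilde g_i(z;z)=g_i(z)$.
\item[(B3)] The minimum in \eqref{sub} is attained.
\end{description}

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1} Asynchronous block minimization: a global description\\[3pt]
\textbf{Data:} $x^0$ and $\gamma\in(0,1)$. For $k=0,1,\dots$\\
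\texttt{(S.1)} The system produces a block $i^k$ and read sets $R_j^k$, $j\in\cJ_{i^k}$.\\
\texttt{(S.2)} The owner of block $i^k$ computes $d^k$ from \eqref{sub}.\\
\texttt{(S.3)} $x^{k+1}=x^k+\gamma d^k$.
\end{minipage}}
\end{center}

Blocks and read sets may be random, and may depend on each other and on the iterates. All random quantities are assumed measurable. For the analysis only, we group the updates into \emph{rounds} $W_t\triangleq[k_t,k_{t+1})$, where $0=k_{-1}=k_0\le k_1\le\cdots$. We fix a filtration $(\cF_t)$ such that $k_t$ and all data of the updates $k<k_t$ are $\cF_t$-measurable. Let $I_t\triangleq\{i^k:k\in W_t\}$.

\medskip\noindent\textbf{Assumption C (On the asynchrony).} There are integers $q,r\ge1$ and a number $p>0$ such that the following hold for all $i$, $j$, $t$ and $k\in U_j$.
\begin{description}
\item[(C1)] (Causal consistency) If $l\in R_j^k$, then $R_j^l\subseteq R_j^k$.
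\item[(C2)] (Local delay) $R_j^k$ contains all of $U_j\cap[0,k)$, except possibly some of its $q$ largest elements.
\item[(C3)] (Rounds) If $k\in W_t$, then $R_j^k\supseteq U_j\cap[0,k_{t-1})$. Moreover, $|U_j\cap W_t|\le r$ and $\mathbb P(i\in I_t\mid\cF_t)\ge p$.
\end{description}

A global delay bound $\delta$ gives C2 with $q=\delta$, but $q$ can be far smaller on sparse problems. Under such a bound, C3 covers both random and essentially cyclic selection of the blocks.

Condition C1 is not assumed in \cite{partII}. It is imposed one term at a time, and so it is compatible with lock-free, globally inconsistent reads. Suppose that $f_j(x)=\varphi_j(a_j^Tx)$, as in least squares, logistic regression or Poisson regression. A standard lock-free implementation \cite{passcode} stores each $a_j^Tx$ in one memory word and changes it by atomic additions. If update $k$ sees the addition made by update $l$, then $k$ read that word after $l$ did, and C1 follows. For general terms, C1 is provided by wait-free snapshots \cite{Afek} or by causal message delivery \cite{Birman}.

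\begin{remark}\label{rem:scope}
Assumption B allows one to linearize the concave part of a regularizer, as in the sparse learning problems of \cite{partII}. It also allows one to replace a nonconvex feasible set by the inner convex approximations used there. Now suppose that $f_j$ becomes convex only after adding $\frac{\tau_j}2\sum_{i\in\cN_j}\|x_i\|^2$. We add these quadratics to $f_j$, subtract them from the $g_i$, and linearize the subtracted part. When a core sees all of its own updates, \eqref{sub} becomes the proximal best response of \cite{partII}, with weight $\sum_{j\in\cJ_i}\tau_j$. A bound on negative curvature then enters the surrogate, but not the stepsize.
\end{remark}

\section{Complexity}

Throughout this section we write
\[
\theta\triangleq e^{-2r/q}.
\]
Since $q$ is only an upper bound, one may always choose $q\ge r$, and then $\theta\ge e^{-2}$.

We begin with convex problems. Define the \emph{block gaps}
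\[
\Gamma_i(x)\triangleq F(x)-\inf_{u\in\R^{n_i}}F(x+u),\qquad \Gamma(x)\triangleq\sum_{i=1}^N\Gamma_i(x).
\]
A \emph{modulus} is a convex, nondecreasing, $1$-Lipschitz function $\psi:[0,\Delta]\to[0,\infty)$, positive on $(0,\Delta]$, such that $\Gamma(x)\ge\psi(F(x)-F^*)$ whenever $F(x)\le F(x^0)$. For $0<\epsilon<\Delta$ let
\[
H(\epsilon)\triangleq\int_\epsilon^\Delta\frac{da}{\psi(a)} .
\]
Exact minimization over a uniformly chosen block decreases $F$ by $\Gamma(x)/N$ in expectation. The standard bound for the serial method is therefore $NH(\epsilon)$ updates.

\begin{theorem}\label{th:convex}
Let Assumptions A--C hold, let $0<\gamma\le\gamma^*(q)$, and let each $g_i$ be convex, with $\tilde g_i(\cdot\,;z)=g_i$.
\begin{description}
\item[\rm(a)] On every sample path and for every $T$,
\[
F(x^{k_T})\le F(x^0)-\gamma\theta\sum_{t<T}\sum_{k\in W_t}\Gamma_{i^k}(x^{k_{t-1}}).
\]
\item[\rm(b)] For every modulus, $\E F(x^{k_T})-F^*\le\epsilon$ whenever $T\ge H(\epsilon)/(\gamma\theta p)$.
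\item[\rm(c)] Suppose that $\operatorname{dom}f$ is open, $f$ is differentiable on it, and $\{F\le F(x^0)\}$ is compact. Then a modulus exists, and $F(x^k)\to F^*$ almost surely.
\end{description}
\end{theorem}
\begin{proof}
The proof is in Section~\ref{pf:convex}.
\end{proof}

\begin{remark}
The algorithm does not use $\psi$, so one stepsize adapts to every degree of smoothness. Suppose that, for some $\nu\in(0,1]$,
\[
f(x+u)\le f(x)+\ip{\nabla f(x)}{u}+L_i\|u\|^{1+\nu}\qquad(u\in\R^{n_i}).
\]
Suppose also that each $x$ in the level set has a minimizer $x^*$ with $\varrho(x)\triangleq\sum_iL_i\|x_i-x_i^*\|^{1+\nu}\le\bar\varrho$. Testing $u=s(x_i^*-x_i)$ in each block gives
\[
\Gamma(x)\ge s(F(x)-F^*)-s^{1+\nu}\varrho(x)\qquad(0\le s\le1).
\]
Hence $\psi(a)=\max_{0\le s\le1}(sa-s^{1+\nu}\bar\varrho)$ is a modulus, and $H(\epsilon)=O(\epsilon^{-1/\nu})$. If $\nu=1$ and $F(x)-F^*\ge\mu\varrho(x)$ with $0<\mu\le1$, then $\psi(a)=\mu a/4$ is a modulus and the convergence is linear.
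\end{remark}

For nonconvex problems we use the stationarity measure of \cite{partII}, which in our notation is
\[
M_F(x)\triangleq x-\argmin_y\Big\{\ip{\nabla f(x)}{y-x}+\sum_i\tilde g_i(y_i;x_i)+\tfrac12\|y-x\|^2\Big\}.
\]
It is unchanged by the transfer of quadratics in Remark~\ref{rem:scope}.

\begin{theorem}\label{th:nonconvex}
Let Assumptions A--C hold and let $0<\gamma\le\gamma^*(q)$. Suppose that $f$ is finite and differentiable, and that each $\nabla_{x_i}f$ is $L$-Lipschitz in $x_i$ when the other blocks are fixed, where $L\ge1/2$. Then
\[
\sum_{t=0}^\infty\E\|M_F(x^{k_t})\|^2\le\frac{16L\Delta}{\gamma\,p\,\theta^{3/2}} .
\]
\end{theorem}
\begin{proof}
The proof is in Section~\ref{pf:nonconvex}.
\end{proof}

\begin{remark}
The constant $L$ need not be known, and it measures curvature within a block only. For comparison, assume as in \cite{partII} that delays are at most $\delta\ge1$ and that each block has conditional probability at least $p_{\min}$ at each iteration. If C1 holds and $\delta p_{\min}\le1$, then rounds of length $\delta$ give $q=r=\delta$ and $p=\delta p_{\min}/2$. With $\gamma=\gamma^*(\delta)$, we reach $\E\|M_F\|^2\le\epsilon$ within $O(\delta L\Delta/(p_{\min}\epsilon))$ iterations. For $p_{\min}$ of order $1/N$ this is linear in $N$, whereas \cite{partII} obtains $O(N^3/\epsilon)$ even without delays. No regularity of the best-response map is needed.
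\end{remark}

\begin{remark}
The subproblems may be solved inexactly. If each $d^k$ achieves a fraction $\kappa$ of the optimal decrease of $\tilde F^k$, the right-hand side of \eqref{key} below is multiplied by $\kappa$. All complexity bounds then grow by at most $1/\kappa$.
\end{remark}

We next bound the running time. Consider $P$ cores that own $N/P$ blocks each. Starting at time $0$, each core repeatedly draws one of its blocks, reads, solves \eqref{sub} and writes. Each draw is uniform and independent of the past. Each such cycle lasts between $1$ and $\beta$ time units. Reads satisfy C1 and reflect all completed updates. Within these limits, the timing may be chosen by an adversary who observes everything so far, including the blocks being processed. Let $\omega\triangleq\max_j|\cN_j|$.

\begin{corollary}\label{cor:speed}
In this setting let Assumptions A and B hold. Fix an integer $T\ge1$ and $\eta\in(0,1)$. Put $\lambda\triangleq3\beta\omega P/N$, let $m$ be a positive integer with
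\begin{equation}\label{mcond}
(e\lambda/m)^m\le\frac{\eta}{2NJT},
\end{equation}
and take $\gamma=\gamma^*(4m)$. Let $k_t$ be the number of subproblems solved before time $2\beta t$. There are an absolute constant $C$ and an event $\mathcal G$ of probability at least $1-\eta$ with the following properties. For the problems of Theorem~\ref{th:convex},
\[
\E\big[(F(x^{k_T})-F^*)\one_{\mathcal G}\big]\le\epsilon\qquad\text{if }\ T\ge Cm\,\frac{NH(\epsilon)}{P}.
\]
For the problems of Theorem~\ref{th:nonconvex},
\[
\frac1T\sum_{t<T}\E\big[\|M_F(x^{k_t})\|^2\one_{\mathcal G}\big]\le Cm\,\frac{NL\Delta}{PT}.
\]
\end{corollary}
\begin{proof}
The proof is in Section~\ref{pf:speed}.
\end{proof}

Relative to the serial bounds, the speedup is of order $P/(\beta m)$. Condition \eqref{mcond} holds for every $m\ge\max\{2e\lambda,\log_2(2NJT/\eta)\}$. For bounded $\beta$, the speedup is thus linear up to a logarithm for all $P\le N/\omega$. If $\lambda\le N^{-a}$ for a fixed $a>0$, and $J$, $T$ and $1/\eta$ are polynomial in $N$, then a constant $m$ suffices. In that regime the stepsize is a constant and the speedup is linear. For bounded $\omega$ this allows order $N^{1-a}$ cores, compared with order $\sqrt N$ in \cite{CCT}.

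\section{Exactness Results}

In this section there is a single term, and the stepsize may vary. A \emph{pattern} of length $K$ consists of read sets $R^k\subseteq[0,k)$ and stepsizes $\gamma_k\in(0,1)$, for $0\le k<K$. It is \emph{causal} if $l\in R^k$ implies $R^l\subseteq R^k$. Given $x^0$ and directions $d^k$, write
\[
x_S\triangleq x^0+\sum_{l\in S}\gamma_ld^l,\qquad x^k\triangleq x_{[0,k)},\qquad \tilde x^k\triangleq x_{R^k}.
\]

\subsection{The asynchronous Jensen inequality}

The \emph{concurrency graph} of a pattern joins $l<k$ whenever $l\notin R^k$. Its alternating independence polynomial on a finite vertex set $B$ is
\[
Z(B)\triangleq\sum_{\substack{A\subseteq B\\ A\text{ independent}}}\ \prod_{l\in A}(-\gamma_l).
\]
The inequalities $Z(B)\ge0$, for all $B$, define the closed Shearer region of the graph. Their strict form is the optimal condition on the probabilities in the Lov\'asz local lemma \cite{Shearer,Temmel}. The same region describes the safe stepsizes of an execution.

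\begin{theorem}\label{th:jensen}
For a pattern of length $K$, the following are equivalent.
\begin{description}
\item[\rm(a)] The pattern is causal, and $Z(B)\ge0$ for all $B\subseteq[0,K)$.
\item[\rm(b)] In every dimension, for every finite convex $\varphi$ and all $x^0,d^0,\dots,d^{K-1}$,
\[
\varphi(x^K)-\varphi(x^0)\le\sum_{k<K}\gamma_k\big[\varphi(\tilde x^k+d^k)-\varphi(\tilde x^k)\big].
\]
\end{description}
\end{theorem}
\begin{proof}
The proof is in Section~\ref{pf:jensen}.
\end{proof}

Statement (b) says that the decreases predicted from stale data are realized in full, with no error term. If no update sees another, the graph is complete and (a) reads $\sum_k\gamma_k\le1$. In that case (b) is the classical Jensen inequality.

\subsection{Failure of convergence}

Outside this region the algorithm itself can fail. By \emph{cyclic coordinate minimization} we mean Algorithm 1 with $J=1$, $g_i=\tilde g_i=0$, scalar blocks taken in cyclic order, and stepsizes $\gamma_k$. An update is \emph{undelayed} if it sees all earlier updates.

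\begin{theorem}\label{th:fail}
\leavevmode
\begin{description}
\item[\rm(a)] Suppose that a pattern violates Theorem~\ref{th:jensen}(a). Then there is a strongly convex $C^\infty$ function with Lipschitz gradient on which cyclic coordinate minimization has a nonconstant periodic run. The run repeats a segment made of an initial part of the pattern and some undelayed updates with stepsize $\gamma_0$. Each copy of the segment sees all earlier copies.
\item[\rm(b)] Let $N=3$. In each sweep, let the first two updates be undelayed, and let the third miss only the first. For every sequence $\gamma_k\in(0,1)$ there are a strongly convex $C^\infty$ function on $\R^3$ and a starting point for which $\|x^k\|\to\infty$.
\end{description}
\end{theorem}
\begin{proof}
The proof is in Section~\ref{pf:fail}.
\end{proof}

Part (b) includes diminishing stepsizes. It does not conflict with known convergence results, because its gradient is only required to be locally Lipschitz. We can now answer the question of the Introduction.

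\begin{corollary}\label{cor:exact}
Fix $q\ge1$ and a constant stepsize $\gamma\in(0,1)$. Cyclic coordinate minimization converges for all strongly convex functions with Lipschitz gradient, in all dimensions, and for all causal executions with delays at most $q$, if and only if
\[
\gamma\le\frac{q^q}{(q+1)^{q+1}} .
\]
The threshold is the same if every $\tilde x^k$ is required to be a past iterate. If causality is not required and $q\ge2$, no $\gamma$ has this property.
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{th:convex}(c), with rounds of $q$ sweeps and $p=1$.

For necessity take $R^k=[0,k-q)$. The numbers $z_k\triangleq Z([0,k))$ satisfy $z_{k+1}=z_k-\gamma z_{k-q}$ for $k\ge0$, with $z_k=1$ for $k\le0$. If some $z_k$ is negative, Theorem~\ref{th:fail}(a) gives a nonconvergent run that reads only past iterates. Otherwise all $z_k$ are positive, since a first zero would be followed by a negative value. The ratios $\rho_k\triangleq z_{k+1}/z_k\in(0,1)$ then satisfy $\gamma=(1-\rho_k)\rho_{k-1}\cdots\rho_{k-q}$ for $k\ge q$. Along a subsequence on which $\rho_k$ tends to $\bar\rho\triangleq\limsup_k\rho_k$, we obtain $\gamma\le(1-\bar\rho)\bar\rho^{\,q}\le\gamma^*(q)$.

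For the last claim, apply Theorem~\ref{th:fail}(a) to the noncausal pattern $R^0=\emptyset$, $R^1=\{0\}$, $R^2=\{1\}$.
\end{proof}

\section{Conclusions}

With causally consistent reads, asynchronous block minimization admits a stepsize that is independent of the curvature of the problem, and the largest such stepsize is $q^q/(q+1)^{q+1}$. With arbitrary inconsistent reads it admits none. Because the delay is counted term by term, the guarantee gives nearly linear speedup on sparse convex and nonconvex problems. For a single dense term, the admissible stepsize decreases with the number of cores and we claim no speedup. By Corollary~\ref{cor:exact}, a guarantee for larger steps in that case must use further information about the objective.

\section{Appendix}

\subsection{Preliminaries}

\noindent\textbf{1. Barycentric coordinates.}
Fix a finite or infinite pattern, with the notation of Section 4. Define the \emph{targets} $y^{-1}\triangleq x^0$ and $y^k\triangleq\tilde x^k+d^k$. For a finite set $S$ of updates, define $c(S)=(c_l(S))_{l\ge-1}$ by recursion on $\max S$:
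\begin{equation}\label{rec}
c(S)\triangleq\mathbf e_{-1}+\sum_{m\in S}\gamma_m\big(\mathbf e_m-c(R^m)\big).
\end{equation}
Here $\mathbf e_l$ is the $l$-th unit vector. Since $d^m=y^m-x_{R^m}$, induction gives
\begin{equation}\label{bary}
x_S=\sum_lc_l(S)\,y^l,\qquad\sum_lc_l(S)=1 .
\end{equation}
If $m=\max S$, then the last nonzero entry of $c(S)$ is $c_m(S)=\gamma_m$.

Call $S$ \emph{closed} if $R^m\subseteq S$ for all $m\in S$. Every \emph{prefix} $[0,k)$ is closed. In a causal pattern every read set is closed.

\begin{lemma}\label{lem:coef}
In a causal pattern, every finite closed set $S$ satisfies
\[
c_{-1}(S)=Z(S),\qquad c_l(S)=\gamma_l\,Z(\{m\in S:l\in R^m\})\quad(l\in S),
\]
and all other entries of $c(S)$ vanish.
\end{lemma}
\begin{proof}
Sorting the nonempty independent sets by their largest element gives
\begin{equation}\label{top}
Z(B)=1-\sum_{m\in B}\gamma_mZ(B\cap R^m).
\end{equation}
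We use induction on $|S|$. For $m\in S$, the set $R^m$ is closed and is a proper subset of $S$. Hence \eqref{rec} shows that the entries outside $S\cup\{-1\}$ vanish, and that $c_{-1}(S)=1-\sum_{m\in S}\gamma_mZ(R^m)=Z(S)$. Now fix $l\in S$ and let $B=\{m\in S:l\in R^m\}$. For $m\in S$, the induction hypothesis gives $c_l(R^m)=\gamma_lZ(B\cap R^m)$ if $m\in B$, and $c_l(R^m)=0$ otherwise. By \eqref{rec} and \eqref{top}, $c_l(S)=\gamma_lZ(B)$.
\end{proof}

Call a pattern \emph{$q$-admissible} if it is causal, $R^k\supseteq[0,k-q)$ for all $k$, and all stepsizes equal some $\gamma\le\gamma^*(q)$.

\begin{lemma}\label{lem:LLL}
In a $q$-admissible pattern, let $S'$ be a prefix and let $S\supseteq S'$ be closed, with $|S\setminus S'|\le h$. Then, entrywise,
\[
c(S)\ge e^{-h/q}c(S')\ge0 .
\]
\end{lemma}
\begin{proof}
Put $\rho=q/(q+1)$, so that $\gamma\le(1-\rho)\rho^q$ and $\rho\ge e^{-1/q}$. We claim that every nonempty finite $B$, with largest element $m$, satisfies
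\begin{equation}\label{ratio}
Z(B)\ge\rho\,Z(B\setminus\{m\})>0 .
\end{equation}
Assume this for all smaller sets. Since $Z(\emptyset)=1$, $Z$ is positive on the proper subsets of $B$. For $l\in A\subseteq B$ we have $Z(A)=Z(A\setminus\{l\})-\gamma Z(A')$, where $A'$ is $A$ without $l$ and its neighbors. Hence $Z$ is nonincreasing under inclusion on the subsets of $B$.

Let $B'$ be $B\setminus\{m\}$ without its $q$ largest elements, or the empty set if it has fewer. Then $B'\subseteq B\cap R^m$, and the induction hypothesis gives
\[
Z(B\cap R^m)\le Z(B')\le\rho^{-q}Z(B\setminus\{m\}).
\]
Therefore
\[
Z(B)=Z(B\setminus\{m\})-\gamma Z(B\cap R^m)\ge(1-\gamma\rho^{-q})Z(B\setminus\{m\}),
\]
which proves \eqref{ratio}.

The elements of $S\setminus S'$ exceed those of $S'$. So for every $B\subseteq S$, at most $h$ applications of \eqref{ratio} give $Z(B)\ge\rho^hZ(B\cap S')>0$. The result follows from Lemma~\ref{lem:coef}.
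\end{proof}

\noindent\textbf{2. The Jensen defect and the transport inequality.}
Let $\varphi$ be convex, and finite at the targets and at the points $x_S$ under consideration. Define
\[
\sigma(S)\triangleq\sum_lc_l(S)\varphi(y^l)-\varphi(x_S).
\]
By \eqref{bary}, $\sigma(S)\ge0$ whenever $c(S)\ge0$. Taking the inner product of \eqref{rec} with $(\varphi(y^l))_l$ gives the identity
\begin{equation}\label{ident}
\varphi(x_S)+\sigma(S)=\varphi(x^0)+\sum_{m\in S}\gamma_m\big[\varphi(y^m)-\varphi(\tilde x^m)-\sigma(R^m)\big].
\end{equation}
Thus each update gains the defect of its read set, in addition to its predicted decrease. The next lemma shows that this defect pays for carrying a descent direction from an older iterate to the point that was read.

\begin{lemma}\label{lem:transport}
In the setting of Lemma~\ref{lem:LLL}, let $\vartheta=e^{-h/q}$. For every vector $u$,
\[
\varphi(x_S+\vartheta u)-\varphi(x_S)\le\vartheta\big[\varphi(x_{S'}+u)-\varphi(x_{S'})\big]+\sigma(S)-\vartheta\sigma(S').
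\]
In particular, $\sigma(S)\ge\vartheta\sigma(S')$.
\end{lemma}
\begin{proof}
By \eqref{bary},
\[
x_S+\vartheta u=\vartheta(x_{S'}+u)+\sum_l\big(c_l(S)-\vartheta c_l(S')\big)y^l .
\]
By Lemma~\ref{lem:LLL} this is a convex combination. Jensen's inequality gives
\[
\varphi(x_S+\vartheta u)\le\vartheta\varphi(x_{S'}+u)+\big[\varphi(x_S)+\sigma(S)\big]-\vartheta\big[\varphi(x_{S'})+\sigma(S')\big].
\]
This is the first claim. The second is the case $u=0$.
\end{proof}

\noindent\textbf{3. A Lyapunov function.}
Consider Algorithm 1 under Assumptions A--C, with $\gamma\le\gamma^*(q)$. For each $j$, the updates in $U_j$, renumbered consecutively, form a $q$-admissible pattern. Let $\sigma_j$ be its defect for $\varphi=f_j$. Updates outside $U_j$ do not affect $f_j$, so the prefix $U_j\cap[0,k)$ represents $x^k$ for this term.

All values involved are finite, by induction on $k$. Indeed, by Lemma~\ref{lem:LLL}, the points associated with read sets and prefixes are convex combinations of earlier targets. Hence $\tilde F^k(d^k)\le\tilde F^k(0)<\infty$, and each $f_j$, $j\in\cJ_{i^k}$, is finite at its new target. Moreover, with $i=i^k$, Assumption B gives
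\begin{equation}\label{gstep}
g_i(x_i^{k+1})\le\tilde g_i(x_i^k+\gamma d^k;x_i^k)\le(1-\gamma)g_i(x_i^k)+\gamma\,\tilde g_i(x_i^k+d^k;x_i^k)<\infty .
\end{equation}
Define the nonnegative quantities
\[
\sigma_j^k\triangleq\sigma_j(U_j\cap[0,k)),\qquad
s^k\triangleq\sum_{j\in\cJ_{i^k}}\sigma_j(R_j^k),\qquad
D^k\triangleq\tilde F^k(0)-\tilde F^k(d^k)+s^k,
\]
and let $V^k\triangleq F(x^k)+\sum_j\sigma_j^k$. Then $V^0=F(x^0)$ and $V^k\ge F(x^k)$.

\begin{lemma}\label{lem:lyap}
For all $k$ we have $V^{k+1}\le V^k-\gamma D^k$. Hence $\sum_ks^k\le\sum_kD^k\le\Delta/\gamma$. Moreover, if $k\in W_t$, $i=i^k$, $b=k_{t-1}$ and $u\in\R^{n_i}$, then
\begin{equation}\label{key}
D^k\ge\theta\Big[f(x^b)-f(x^b+u)+g_i(x_i^k)-\tilde g_i(x_i^k+u;x_i^k)+\sum_{j\in\cJ_i}\sigma_j^b\Big].
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{ident}, for $j\in\cJ_{i^k}$, update $k$ changes $f_j(x^k)+\sigma_j^k$ by exactly
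\[
\gamma\big[f_j(\tilde x_j^k+d^k)-f_j(\tilde x_j^k)-\sigma_j(R_j^k)\big].
\]
For the other terms this quantity does not change. Summing over $j$ and adding \eqref{gstep} proves the first claim.

For \eqref{key}, start from $D^k\ge\tilde F^k(0)-\tilde F^k(\theta u)+s^k$. By C3, Lemma~\ref{lem:transport} applies to each $j\in\cJ_i$, with $S=R_j^k$, $S'=U_j\cap[0,b)$ and $h=2r$. It gives
\[
f_j(\tilde x_j^k)-f_j(\tilde x_j^k+\theta u)+\sigma_j(R_j^k)\ge\theta\big[f_j(x^b)-f_j(x^b+u)+\sigma_j^b\big].
\]
Convexity of the surrogate gives
\[
g_i(x_i^k)-\tilde g_i(x_i^k+\theta u;x_i^k)\ge\theta\big[g_i(x_i^k)-\tilde g_i(x_i^k+u;x_i^k)\big].
\]
Adding these inequalities proves \eqref{key}, since the terms outside $\cJ_i$ do not depend on $u$.
\end{proof}

\noindent\textbf{4. Prescribing minimizers along lines.}
Both parts of Theorem~\ref{th:fail} use the following construction.

\begin{lemma}\label{lem:lines}
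Let $z_1,z_2,\dots$ be a finite or infinite sequence in $\R^N$, and let $\Lambda_\nu$ be a line through $z_\nu$. Suppose that each $\Lambda_\nu$ is disjoint from a compact convex set $Q_\nu$ that contains $z_1,\dots,z_{\nu-1}$. In the infinite case, suppose also that every bounded set lies in $Q_\nu$ for all large $\nu$. Then there is a strongly convex $C^\infty$ function whose minimizer on each $\Lambda_\nu$ is $z_\nu$. In the finite case its gradient is Lipschitz.
\end{lemma}
\begin{proof}
Let $\chi:\R\to\R$ be convex and $C^\infty$, with $\chi=0$ on $(-\infty,0]$, $\chi'>0$ on $(0,\infty)$, and $\chi''$ bounded. Start from $\phi_0(x)=\|x\|^2$. Given $\phi_{\nu-1}$, choose a direction $v$ of $\Lambda_\nu$ with $\ip{\nabla\phi_{\nu-1}(z_\nu)}{v}\le0$.

By strict separation, some affine function is negative on $Q_\nu$ and positive on $\Lambda_\nu$. It is then constant on $\Lambda_\nu$. Adding a small positive multiple of $\ip{v}{\cdot-z_\nu}$ gives an affine function $a$ with $a<0$ on $Q_\nu$, $a(z_\nu)>0$ and $\ip{\nabla a}{v}>0$. Set $\phi_\nu=\phi_{\nu-1}+\alpha\,\chi\circ a$, where $\alpha\ge0$ is chosen so that $\ip{\nabla\phi_\nu(z_\nu)}{v}=0$.

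The added function is convex, has a bounded Hessian, and vanishes near $Q_\nu$. It therefore leaves the gradients at earlier points unchanged. On each bounded set only finitely many added functions are nonzero. The last $\phi_\nu$, or their limit, has the required properties.
\end{proof}

\subsection{Proof of Theorem \ref{th:convex}}\label{pf:convex}

Regard each convex $g_i$ as one more term, read without delay, and replace the separable part of $F$ by zero. This leaves the algorithm unchanged. The new terms satisfy Assumption C, because $\cJ_i\ne\emptyset$ implies that block $i$ is updated at most $r$ times per round. We apply Lemma~\ref{lem:lyap} to this formulation. Taking the supremum over $u$ in \eqref{key} gives
\begin{equation}\label{keyc}
D^k\ge\theta\Big[\Gamma_{i^k}(x^b)+\sum_{j\in\cJ_{i^k}}\sigma_j^b\Big]\qquad(k\in W_t,\ b=k_{t-1}).
\end{equation}
Part (a) follows from $F(x^{k_T})\le V^{k_T}\le F(x^0)-\gamma\sum_{k<k_T}D^k$.

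For (b), sum \eqref{keyc} over $W_t$. Each block belongs to $I_t$ with conditional probability at least $p$, and each term involves at least one block. Hence
\[
\E[V^{k_{t+1}}\mid\cF_t]\le V^{k_t}-\gamma\theta p\Big[\Gamma(x^b)+\sum_j\sigma_j^b\Big].
\]
We have $F(x^b)\le V^b\le F(x^0)$ and $V^{k_t}\le V^b$. Since $\psi$ is $1$-Lipschitz and nondecreasing,
\[
\Gamma(x^b)+\sum_j\sigma_j^b\ge\psi(F(x^b)-F^*)+\sum_j\sigma_j^b\ge\psi(V^b-F^*)\ge\psi(V^{k_t}-F^*).
\]
Put $v_t=\E V^{k_t}-F^*$. By convexity of $\psi$, we obtain $v_{t+1}\le v_t-\gamma\theta p\,\psi(v_t)$, with $v_0=\Delta$. If $v_T>\epsilon$, then
\[
H(\epsilon)>\sum_{t<T}\int_{v_{t+1}}^{v_t}\frac{da}{\psi(a)}\ge\sum_{t<T}\frac{v_t-v_{t+1}}{\psi(v_t)}\ge T\gamma\theta p .
\]
This proves (b). It also shows that $v_t\to0$ whenever a modulus exists. Since $V^k$ is nonincreasing and $F^*\le F(x^k)\le V^k$, we then have $F(x^k)\to F^*$ almost surely.

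For (c) it remains to construct a modulus. We return to the original $f$ and $g_i$, and may assume $\Delta>0$. Let $w^\nu\to w$ in the level set, with $\Gamma(w^\nu)\to0$. For every $z$ with $F(z,w_{-i})<\infty$, where $w_{-i}$ denotes the other blocks,
\[
\Gamma_i(w^\nu)\ge f(w^\nu)-f(z,w^\nu_{-i})+g_i(w_i^\nu)-g_i(z).
\]
The function $f$ is continuous on its open domain, and $g_i$ is closed. Taking $z=w_i$ therefore shows that $g_i(w_i^\nu)\to g_i(w_i)$, so $F(w^\nu)\to F(w)$. Taking a general $z$ then shows that $\Gamma_i(w)=0$. Thus $-\nabla_{x_i}f(w)\in\partial g_i(w_i)$ for every $i$, and $F(w)=F^*$.

By compactness, it follows that the nondecreasing function
\[
\zeta(a)\triangleq\inf\{\Gamma(x):a\le F(x)-F^*\le\Delta\}
\]
is positive on $(0,\Delta]$. The function $\psi(a)=\Delta^{-1}\int_0^a\min\{\zeta(s),\Delta\}\,ds$ is convex, increasing, $1$-Lipschitz and at most $\zeta(a)$. It is therefore a modulus.\qed

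\subsection{Proof of Theorem \ref{th:nonconvex}}\label{pf:nonconvex}

Define
\[
\Pi_i(x)\triangleq\sup_{u\in\R^{n_i}}\big\{g_i(x_i)-\tilde g_i(x_i+u;x_i)-\ip{\nabla f(x)}{u}-L\|u\|^2\big\}.
\]
Let $w$ be the $i$-th block of $-M_F(x)$. Strong convexity of the problem defining $M_F$ gives
\[
g_i(x_i)-\tilde g_i(x_i+w;x_i)-\ip{\nabla f(x)}{w}\ge\|w\|^2 .
\]
Take $u=w/(2L)$. Since $2L\ge1$ and $\tilde g_i$ is convex, $\Pi_i(x)\ge\|w\|^2/(4L)$. Hence
\begin{equation}\label{PiM}
\sum_i\Pi_i(x)\ge\frac{\|M_F(x)\|^2}{4L}.
\end{equation}

Fix $t$ and $i\in I_t$. Let $b=k_{t-1}$, and let $k$ be the first update of block $i$ in $W_t$, so that $x_i^k=x_i^{k_t}$. By \eqref{key} and the descent lemma in block $i$, every $u\in\R^{n_i}$ satisfies
\begin{equation}\label{n1}
D^k\ge\theta\Big[g_i(x_i^{k_t})-\tilde g_i(x_i^{k_t}+u;x_i^{k_t})-\ip{\nabla f(x^b)}{u}-\tfrac L2\|u\|^2\Big].
\end{equation}
Next apply Lemma~\ref{lem:transport} with $S=U_j\cap[0,k_t)$, $S'=U_j\cap[0,b)$, $h=2r$ and direction $-u$, and sum over $j\in\cJ_i$. Using convexity on the left and the descent lemma on the right, we get
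\begin{equation}\label{n2}
-\theta\ip{\nabla f(x^{k_t})}{u}\le f(x^{k_t}-\theta u)-f(x^{k_t})
\le\theta\Big[-\ip{\nabla f(x^b)}{u}+\tfrac L2\|u\|^2\Big]+\sum_{j\in\cJ_i}\sigma_j^{k_t}.
\end{equation}
Combining \eqref{n1} and \eqref{n2} and maximizing over $u$ gives $\theta\,\Pi_i(x^{k_t})\le D^k+\sum_{j\in\cJ_i}\sigma_j^{k_t}$. We sum over $t$ and $i\in I_t$ and use Lemma~\ref{lem:lyap}:
\begin{equation}\label{n3}
\theta\sum_t\sum_{i\in I_t}\Pi_i(x^{k_t})\le\frac\Delta\gamma+\sum_j\sum_t\sum_{k\in U_j\cap W_t}\sigma_j^{k_t}.
\end{equation}

By C3, each $U_j$ is almost surely infinite. For $k\in U_j\cap W_t$, let $k^+$ be the $q$-th element of $U_j$ after $k$. By C2, the set $R_j^{k^+}$ contains $U_j\cap[0,k_t)$, and by C3 it has at most $r+q$ other elements. Lemma~\ref{lem:transport} gives
\[
\sigma_j^{k_t}\le e^{(r+q)/q}\sigma_j(R_j^{k^+})=e\,\theta^{-1/2}\sigma_j(R_j^{k^+}).
\]
The map $k\mapsto k^+$ is injective on $U_j$. So the triple sum in \eqref{n3} is at most $e\theta^{-1/2}\sum_ks^k\le e\theta^{-1/2}\Delta/\gamma$. Since $1+e<4$,
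\[
\sum_t\sum_{i\in I_t}\Pi_i(x^{k_t})\le\frac{4\Delta}{\gamma\theta^{3/2}}\qquad\text{almost surely}.
\]
Each $\Pi_i(x^{k_t})$ is nonnegative and $\cF_t$-measurable. Taking expectations and using C3 and \eqref{PiM} finishes the proof.\qed

\subsection{Proof of Corollary \ref{cor:speed}}\label{pf:speed}

Call the time interval $[2\beta t,2\beta(t+1))$ \emph{slot} $t$, and let $\cF_t$ be the history before it. A draw \emph{hits} term $j$ if the drawn block lies in $\cN_j$. Consider a modified run in which a draw is discarded if it hits a term that has already been hit $m$ times in the same slot. A discarded draw produces no update, and its core idles for one time unit. After the first discard, the timing is arbitrary within the stated limits. Let $\mathcal G$ be the event that no draw is discarded in the first $T$ slots. On $\mathcal G$ the two runs agree before time $2\beta T$.

Each core makes at most $2\beta+1\le3\beta$ draws per slot. The conditional probabilities of hitting term $j$, summed over the draws of a slot, are therefore at most $3\beta\omega P/N=\lambda$. If $X$ counts these hits, the exponential supermartingale gives $\E[z^X\mid\cF_t]\le e^{(z-1)\lambda}$ for $z\ge1$. By \eqref{mcond} we may take $z=m/\lambda>1$, and Markov's inequality gives $\mathbb P(X\ge m\mid\cF_t)\le(e\lambda/m)^m$. Thus a discard occurs in slot $t$ with conditional probability at most $\eta/(2NT)$. In particular, $\mathbb P(\mathcal G)\ge1-\eta$.

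We now check C2 and C3 for the modified run. An update in $W_t$ starts no earlier than time $2\beta t-\beta$. By then, all updates solved before time $2\beta(t-1)$ are complete. This is the first part of C3. An update in $W_t$ was drawn in slot $t-1$ or slot $t$, so we may take $r=2m$. It can miss only updates in $W_{t-1}\cup W_t$, so C2 holds with $q=4m$. Finally, every core makes a draw in the first half of each slot, and that cycle ends within the slot. Hence
\[
\mathbb P(i\in I_t\mid\cF_t)\ge\frac PN-\frac{\eta}{2NT}\ge\frac P{2N}.
\]
Theorems~\ref{th:convex} and~\ref{th:nonconvex} apply to the modified run with $\theta=1/e$, $p=P/(2N)$ and $\gamma\ge1/(5em)$. The quantities they bound are nonnegative, so we may restrict the expectations to $\mathcal G$.\qed

\subsection{Proof of Theorem \ref{th:jensen}}\label{pf:jensen}

Put $R^K\triangleq[0,K)$. We show that both statements are equivalent to
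\begin{equation}\label{pos}
c(R^k)\ge0\qquad\text{for }0\le k\le K .
\end{equation}
Statement (a) implies \eqref{pos} by Lemma~\ref{lem:coef}. Condition \eqref{pos} implies (b) by \eqref{ident} with $S=R^K$, because all the defects are then nonnegative.

Assume (b). Take $x^0=0$ and let $d^0,\dots,d^{K-1}$ be the unit vectors of $\R^K$. The targets $y^{-1},\dots,y^{K-1}$ are then affinely independent. Let $\varphi$ be the distance to their convex hull. Statement (b) gives
\[
0\le\varphi(x^K)\le-\sum_{k<K}\gamma_k\varphi(\tilde x^k),
\]
so $x^K$ and every $\tilde x^k$ lie in the hull. Barycentric coordinates are unique, and \eqref{pos} follows.

Finally assume \eqref{pos}. Consider the Markov chain on $\{-1,0,\dots,K\}$ that moves from $k\ge0$ to $l<k$ with probability $c_l(R^k)$, and stops at $-1$. For $0\le l<k$, let $h_{kl}$ be the probability that the chain started at $k$ visits $l$. These numbers are determined by
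\[
h_{kl}=c_l(R^k)+\sum_{l<m<k}c_m(R^k)\,h_{ml}.
\]
With the unit directions above, the $l$-th coordinate of \eqref{bary} shows that $\gamma_l\one\{l\in R^k\}$ satisfies the same recursion. Hence
\[
h_{kl}=\gamma_l\one\{l\in R^k\}.
\]
The inequality $h_{kl}\ge h_{km}h_{ml}$ now shows that the pattern is causal. Start the chain at $K$. By the Markov property and causality, it visits all of a set $A\subseteq[0,K)$ with probability $\prod_{l\in A}\gamma_l$ if $A$ is independent, and with probability zero otherwise. By inclusion--exclusion, $Z(B)$ is the probability that it avoids $B$. This proves (a).\qed

\subsection{Proof of Theorem \ref{th:fail}}\label{pf:fail}

\noindent\textbf{Part (a).}
We first construct a periodic sequence, and then use Lemma~\ref{lem:lines} to find a function that generates it.

Since \eqref{pos} fails, $c(R^{\bar k})$ has a negative entry for some $\bar k\le K$. Put $\gamma_K=\gamma_0$. Form a segment from the updates $0,\dots,\bar k$, followed by undelayed updates with stepsize $\gamma_0$. By \eqref{rec}, each appended update multiplies the entry $c_{-1}$ of the current prefix by $1-\gamma_0$. We can therefore choose the length $\ell$ of the segment so that $|c_{-1}([0,\ell))|<1$. Repeat the segment over all $k\in\mathbb Z$, with each copy seeing all earlier copies.

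Let $N$ be a large multiple of $\ell$. Let $d^0,\dots,d^{N-1}$ be the unit vectors of $\R^N$, and set
\[
d^{k+N}=-d^k,\qquad x^0=-\tfrac12\sum_{k=0}^{N-1}\gamma_kd^k,\qquad x^{k+1}=x^k+\gamma_kd^k\qquad(k\in\mathbb Z).
\]
Then $x^{k+N}=-x^k$, and the same relation holds for $\tilde x^k$ and for $y^k=\tilde x^k+d^k$. Apply \eqref{bary} in the copy that contains $k$, then to the starting point of that copy, and so on. The remainder decays geometrically, so
\begin{equation}\label{kernel}
\tilde x^k=\sum_{l<k}C_{kl}\,y^l,\qquad\sum_{l<k}C_{kl}=1 .
\end{equation}
The coefficients are absolutely summable, do not depend on $N$, and satisfy $C_{k+\ell,l+\ell}=C_{kl}$.

Let $\pi(k)$ be the latest update seen by $k$. Then $k-\pi(k)\le\ell$ and $C_{k,\pi(k)}=\gamma_{\pi(k)}>0$. If $k\equiv\bar k\pmod\ell$, then some $C_{kl}$ is negative, so $\sum_l|C_{kl}|>1$. Define the \emph{rank} of $k$ as the least number of applications of $\pi$ that lead to an index congruent to $\bar k$ modulo $\ell$. The rank is $\ell$-periodic. It is finite, because the iterates of $\pi$ enter the preceding copy at its last update and then descend one step at a time to its update $\bar k$.

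By \eqref{kernel}, each $d^k=y^k-\tilde x^k$ lies in the span of the targets. Hence $y^0,\dots,y^{N-1}$ form a basis. Write $\tilde x^k=\sum_{l=0}^{N-1}\bar C_{kl}y^l$ for $0\le k<N$. Each $\bar C_{kl}$ is a signed sum of the $C_{kl'}$ with $l'\equiv l\pmod N$. The tails $\sum_{l'\le k-N}|C_{kl'}|$ tend to zero as $N\to\infty$, uniformly in $k$. So for large $N$, with $\pi(k)$ read modulo $N$,
\begin{equation}\label{fold}
\bar C_{k,\pi(k)}\ne0\ \text{ for all }k,\qquad
\sum_{l\ne k}|\bar C_{kl}|>|1-\bar C_{kk}|\ \text{ if }k\text{ has rank }0 .
\end{equation}

Let $Q$ be the convex hull of $-y^k$ and of all $\pm y^l$ with $l\in[0,N)\setminus\{k\}$ and $\operatorname{rank}l\ge\operatorname{rank}k$. We claim that the line through $y^k$ and $\tilde x^k$ misses $Q$. Suppose that $w=y^k+\alpha(\tilde x^k-y^k)$ lies in $Q$, and use coordinates in the basis $(y^l)$. The $k$-th coordinate of $w$ is nonpositive, so $|\alpha|\,|1-\bar C_{kk}|\ge1$. If $k$ has positive rank, then by \eqref{fold} the point $w$ has a nonzero coordinate $\pi(k)$. This index has lower rank than $k$, so $w\notin Q$. If $k$ has rank zero, then by \eqref{fold} the absolute values of the coordinates of $w$ sum to more than one, and again $w\notin Q$. This proves the claim.

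List the $2N$ points $\pm y^k$ in order of nonincreasing rank, and attach to $\pm y^k$ the line through it with direction $d^k$. By the claim and its mirror image, each line misses the convex hull of the preceding points. Lemma~\ref{lem:lines} gives a function for which $y^k$ is the minimizer on $\tilde x^k+\R d^k$, for every $k$. Cyclic coordinate minimization started at $x^0$ therefore generates the nonconstant periodic sequence $(x^k)_{k\ge0}$.

\medskip\noindent\textbf{Part (b).}
Let $b_0=1$ and $b_1=2$. For $t\ge0$ define
\[
B_t=b_t+\frac{b_{t+1}-b_t}{\gamma_{3t+1}},\qquad
C_t=b_t+\frac{b_{t+1}-b_t}{\gamma_{3t+2}},\qquad
b_{t+2}=1+\max\{B_t,C_t\}.
\]
Put $a_t=b_{t+1}^2$ and $A_t=a_t+(a_{t+1}-a_t)/\gamma_{3t}$. Then $b_t$ increases to infinity, $B_t$ and $C_t$ lie strictly between $b_{t+1}$ and $b_{t+2}$, and $A_t>a_{t+1}$.

We want sweep $t$ to start at $(a_t,b_t,b_t)$. Its three updates read $(a_t,b_t,b_t)$, $(a_{t+1},b_t,b_t)$ and $(a_t,b_{t+1},b_t)$. It therefore suffices that
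\[
u_t=(A_t,b_t,b_t),\qquad v_t=(a_{t+1},B_t,b_t),\qquad w_t=(a_t,b_{t+1},C_t)
\]
minimize the objective on the lines through them parallel to the first, second and third axis, respectively. We apply Lemma~\ref{lem:lines} in the order
\[
u_0,\ v_0,\quad u_1,\ v_1,\ w_0,\quad u_2,\ v_2,\ w_1,\quad\dots
\]
For each of $u_t$, $v_t$ and $w_t$, let $Q$ be the convex hull of its predecessors and of the closed ball of radius $b_t/4$ about the origin. We check that the corresponding line misses $Q$.

The line of $u_t$ lies in the plane $x_3=b_t$. Its predecessors are $u_s$ and $v_s$ for $s<t$, and $w_s$ for $s\le t-2$. These points and the ball lie in $\{x_3<b_t\}$.

The line of $v_t$ lies in the same plane, which meets its set $Q$ only at $u_t$. Since $A_t>a_{t+1}$, the point $u_t$ is not on this line.

For $w_t$, put $b=b_{t+1}$ and consider the affine function
\[
2bx_2-x_1-b^2=-(x_2-b)^2-(x_1-x_2^2).
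\]
It vanishes on the line of $w_t$. It is negative at every $u_s$ and $v_s$, because $x_1>x_2^2$ there. It is negative at $w_s$ for $s<t$, because $x_1=x_2^2$ and $x_2\ne b$ there. On the ball it is at most $(2b+1)b/4-b^2<0$.

The balls exhaust $\R^3$, so Lemma~\ref{lem:lines} provides the objective. The run started at $(a_0,b_0,b_0)$ satisfies $x^{3t}=(a_t,b_t,b_t)$. Its coordinates are nondecreasing in $k$, and hence $\|x^k\|\to\infty$.\qed

\end{document}
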